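# Logarithmically many bounding boxes are necessary and sufficient for Coupling From The Past in a class of biochemical oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The DCFTP-SSA of Hemberg and Barahona samples exactly from the stationary distribution of a reaction network. It traps all trajectories in one box and looks further into the past until that box shrinks to a point. We ask how far back it must look when the network oscillates, and how much can be gained by changing the coupling or tracking more boxes.

**Results:** Fix a network of $d$ species with analytic propensities whose rate equation has a hyperbolic stable limit cycle, and let the volume $\Omega$ grow. We prove that, under every coupling, a method that tracks $m$ axis-parallel boxes needs a look-back time of order at least $\Omega^{-d}\exp(\Omega e^{-Cm})$. One box therefore needs exponential time, and polynomial time needs order $\log\Omega$ boxes. We match this for birth-death networks with linear deaths and bounded, monotone birth rates, when the only bounded complete orbit not attracted to the cycle is a hyperbolic unstable equilibrium. Using the flow and phase of the rate equation, we construct a perfect sampler with $O(\log\Omega)$ boxes and expected look-back time $O(\Omega)$.

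**Conclusion:** For this class, the number of boxes needed for polynomial look-back time is $\Theta(\log\Omega)$. The class contains protein-only repressilators with any odd number $d\ge3$ of genes, for suitable parameters.

## Background

Gillespie's Stochastic Simulation Algorithm (SSA) [1] generates exact trajectories of a reaction network, but cannot tell when they have become stationary. Coupling From The Past (CFTP) [2] and its dominated version [3] solve this problem by verifying that all trajectories started at some past time have met. Hemberg and Barahona [4] developed this into the DCFTP-SSA for gene networks, treating repression with the cross-over rule of Häggström and Nelander [5]. Their theorem gives almost sure termination without a rate. They report moderate overheads, and their examples include the generalized repressilator.

The lower and upper paths of the DCFTP-SSA are the corners of a box. Related devices include bounding chains [6] and envelopes [7,8], which may be split into individual trajectories once they are small. Mueller and Corcoran [9] track corner states of certain closed reaction networks. We know of no earlier lower bound on the look-back time in terms of the number of boxes.

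Here we determine the order of the number of boxes that an oscillator requires. The lower bound (Theorem 6) holds even if the boxes are chosen with knowledge of all the random numbers. It rests on the wrapping effect of interval analysis [10]: a union of few boxes spills into the gaps in the set of phases that it covers, and does so faster than noise can open them.

The upper bound (Theorem 12) keeps the dominating process and the cross-over rule, and applies them to a graded mesh. It borrows several known ideas: invariant cones around a limit cycle [11], phase diffusion [12], variance estimates for paths that share Poisson noise [13,14], and independent blocks of updates [15].

## Preliminaries and definitions

### Reaction networks at large volume

States are concentrations $x\in\Omega^{-1}\mathbb N^d$. Each of finitely many reactions adds $\nu_r/\Omega$ to the state at rate $\Omega a_r(x)+O(1)$, locally uniformly in $x$. The process is assumed non-explosive. The rate equation is $\dot x=F(x)=\sum_r\nu_ra_r(x)$, with flow $\varphi_t$.

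We write $|\cdot|$ for the maximum norm and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $C,c$ may change from line to line. They depend neither on $\Omega$ nor on the number of boxes.

**Definition 1 (Oscillator)** *A network is an oscillator if the $a_r$ are real analytic on the open orthant and the rate equation has a hyperbolic stable limit cycle $\Gamma=\{\gamma(t)\}$ there. We denote its period by $P$.*

Mass-action, Hill and Monod propensities are all analytic on the open orthant. The basin of $\Gamma$ carries a smooth *phase* $\theta$, with values in $\mathbb R/P\mathbb Z$, such that

$$\theta(\gamma(t))=t,\qquad \theta(\varphi_tx)=\theta(x)+t,\qquad \nabla\theta\cdot F=1. \tag{1}$$

On compact subsets of the basin (see [12, Section 2]),

$$\operatorname{dist}(\varphi_tx,\Gamma)\le Ce^{-ct}\operatorname{dist}(x,\Gamma),\qquad |x-\gamma(\theta(x))|\le C\operatorname{dist}(x,\Gamma). \tag{2}$$

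We also use the standard fluid-limit estimate [16]. For fixed $T$, the SSA path $X_t$ from a point $x$ in such a compact set satisfies

$$\mathbb P\Big(\sup_{t\le T}|X_t-\varphi_tx|>\varepsilon\Big)\le Ce^{-c\Omega\varepsilon^2},\qquad 0<\varepsilon\le1. \tag{3}$$

### Box certificates

A *box* is a product of closed intervals. Single points are boxes. Fix a time step $\tau>0$ and a closed cube $Q_0$ of positive size in the basin.

**Definition 2 (Certificate)** *A coupling is a family of random maps $(\Psi_j)_{j<0}$ of the state space such that each $\Psi_j(x)$ has the law of the SSA at time $\tau$ started from $x$. A certificate of length $n$ and width $m$ is a sequence $K_{-n},\dots,K_0$ of unions of at most $m$ boxes with lattice corners, such that:*

- *$K_{-n}$ contains all states in $Q_0$;*
- *$\Psi_j$ maps every state in $K_j$ into $K_{j+1}$;*
- *$K_0$ is a single point.*

No independence is assumed, and the sets may depend on all the maps. An algorithm that maintains $m$ bounding boxes in continuous time yields a certificate of width $m$ when observed at multiples of $\tau$.

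## Proof of the lower bound for oscillators

### Enclosures and covered phases

Within the basin, choose a compact neighbourhood $N$ of $Q_0\cup\Gamma$ and a compact neighbourhood $W$ of the forward orbit of $N$. A sequence $K_0,K_1,\dots$ of unions of at most $m$ boxes, with real corners, is an *$\varepsilon$-enclosure* if

$$\operatorname{dist}(\varphi_\tau x,K_{j+1})\le\varepsilon\quad\text{for all }x\in K_j\cap W.$$

For a large constant $C_0$, define its sets of *covered phases* by

$$A_j=\{t\in\mathbb R/P\mathbb Z:\operatorname{dist}(\gamma(t),K_j)\le C_0\varepsilon\}.$$

Each coordinate of $\gamma$ is analytic, so it is constant or has finitely many monotone pieces. The $C_0\varepsilon$-neighbourhood of a box is a box. Hence $A_j$ consists of at most $Cm$ closed arcs.

**Lemma 3 (Covered phases persist)** *For small $\varepsilon$ there is an integer $p$ of order $\log(1/\varepsilon)$ such that, for $p/2\le k\le p$, every point of $\big(A_j\cup\theta(K_j\cap N)\big)+k\tau$ lies within $Cp\varepsilon$ of $A_{j+k}$.*

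**Proof** By (2), choose $k_0$ so that $\varphi_{k_0\tau}$ maps $N$ into its interior and at least halves distances to $\Gamma$ there. Starting from $x_0\in K_j\cap N$, successively pick $x_{k+1}\in K_{j+k+1}$ within $\varepsilon$ of $\varphi_\tau x_k$. Induction over groups of $k_0$ steps shows that these points stay in $W$ and that

$$\operatorname{dist}(x_k,\Gamma)\le C(2^{-k/k_0}+\varepsilon).$$

For suitable $p$, the right side is $O(\varepsilon)$ when $k\ge p/2$. Then $\theta(x_k)\in A_{j+k}$ by (2). Each step advances the phase by $\tau+O(\varepsilon)$, which proves the claim for $\theta(K_j\cap N)$. Every point of $A_j$ is within $O(\varepsilon)$ of that set. □

### Separation of scales

We need a form of the folklore fact that a finite set occupies only linearly many scales.

**Lemma 4 (Free scale)** *Let $Z$ be a set of $z$ real numbers, $\lambda\ge1$ and $h_0>0$. There is $h\in[h_0(3\lambda^2)^{-z},h_0]$ such that no two points of $Z$ have their distance in $(h/\lambda,\lambda h]$.*

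**Proof** Otherwise choose an offending pair for each $h=h_0(3\lambda^2)^{-k}$, $0\le k<z$. These $z$ distinct edges on $z$ vertices contain a cycle. Its longest edge is longer than all its other edges together, contradicting the triangle inequality. □

### Proof

**Lemma 5 (Few boxes cannot collapse)** *For each sufficiently small $\tau$ there is $C_1$ with the following property. If $\varepsilon=e^{-C_1m}$, and every point of $Q_0$ is within $\varepsilon$ of the first set of an $\varepsilon$-enclosure, then no set of the enclosure is a single point.*

**Proof** Write $\operatorname{len}$ for length on the circle, and put $\ell_*=\frac12\operatorname{len}\theta(Q_0)\in(0,P/2]$. Lemma 3 and the bound on the number of arcs give

$$\operatorname{len}A_p\ge2\ell_*-Cmp\varepsilon,\qquad \operatorname{len}A_{j+p}\ge\operatorname{len}A_j-Cmp\varepsilon. \tag{4}$$

For large $C_1$, the loss $Cmp\varepsilon$ is below $\ell_*/2$. We will show that

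$$\ell_*/2\le\operatorname{len}A_j\le\ell_*\quad\Longrightarrow\quad\operatorname{len}A_{j+p}\ge\operatorname{len}A_j. \tag{5}$$

Together, (4) and (5) give $\operatorname{len}A_{jp}\ge\ell_*/2$ for all $j\ge1$. If some set were a point, we could redefine the later sets by $K_{i+1}=\varphi_\tau(K_i\cap W)$. Their covered phases would have length $O(\varepsilon)$, a contradiction. It remains to prove (5), and we may take $j=0$.

*Step 1: constants.* The derivative of a nonconstant coordinate of $\gamma$ takes both signs. Thus, for small $\tau$ and $q=\lceil P/\tau\rceil$, there is $c_1\in(0,1]$ such that:

(i) the diagonal entries of $D\varphi_\tau$ on $\Gamma$ are at least $1/2$;

(ii) for every $t$, every nonconstant coordinate $i$ and every sign $\sigma$, some $k\in\{0,\dots,q\}$ has $\sigma F_i(\gamma(t+k\tau))\le-c_1$;

(iii) at every point of $\Gamma$, some nonconstant coordinate $i$ has $|\partial_i\theta|\ge c_1$.

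The last property follows from $\nabla\theta\cdot F=1$.

*Step 2: a scale.* Let $Z$ consist of:

- the endpoints $t\in[0,2P)$ of the arcs of $A_0$;
- the coordinates of $\gamma(t+k\tau)$ for these $t$ and $0\le k\le q$;
- the corner coordinates of all boxes of $K_0,\dots,K_q$.

There are at most $Cm$ such numbers. Apply Lemma 4 with a large constant $\lambda$ and $h_0=c/(\lambda m)$. This gives $h\ge e^{-Cm}$, and we take $C_1$ so large that $\varepsilon\le h/\lambda$. Also $h^2\le h/\lambda$. The constants in the terms $O(h/\lambda)$ below are independent of $\lambda$.

Each arc and each gap of $A_0$ is either *short*, of length at most $h/\lambda$, or *long*, of length greater than $\lambda h$. For small $c$, the hypothesis of (5) forces both a long arc and a long gap to exist. Some long arc is therefore followed by a long gap, with only short arcs and gaps between them.

Let $t_0$ be the right endpoint of this arc. By induction and the choice of $h$, all the intervening endpoints are within $h/\lambda$ of $t_0$. Hence

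$$t_0-h\in A_0,\qquad (t_0+h/\lambda,\ t_0+\lambda h)\cap A_0=\varnothing. \tag{6}$$

*Step 3: boxes create coordinate segments.* Put $x_k=\gamma(t_0+k\tau)$, and let $\mathbf e_i$ be the $i$th unit vector. For $0\le k\le q$ we claim:

> $(*)$ If a box of $K_k$ contains a point $y$ with $|y-x_k|\le\lambda h$ and $\sigma(y-x_k)_i>h/\lambda$, then every point $x_k+u\sigma\mathbf e_i$, $0\le u\le h$, is within $h/\lambda$ of that box.

In each coordinate, the interval of the box comes within $\lambda h$ of the coordinate of $x_k$. By the choice of $h$, it then comes within $h/\lambda$. In coordinate $i$ it extends more than $h/\lambda$ in direction $\sigma$, so it extends more than $\lambda h$. This proves $(*)$.

*Step 4: a segment enters the gap.* By (iii), choose $i$ and $\sigma$ with $\sigma\partial_i\theta(x_q)\ge c_1$. Choose $k$ by (ii). Since $t_0-h\in A_0$, the set $K_k$ contains a point

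$$\gamma(t_0-h+k\tau)+O(\varepsilon)=x_k-hF(x_k)+O(h/\lambda).$$

For large $\lambda$, this point satisfies the hypothesis of $(*)$. So $K_k$ contains a point within $h/\lambda$ of $x_k+h\sigma\mathbf e_i$. If $k<q$, it follows that $K_{k+1}$ contains a point

$$x_{k+1}+h\sigma D\varphi_\tau(x_k)\mathbf e_i+O(h/\lambda).$$

By (i), $(*)$ applies again. By induction it applies to a box of $K_q$.

Project the segment $x_q+u\sigma\mathbf e_i$ coordinatewise onto that box. This gives a continuous path in $K_q\cap N$ along which

$$\theta=t_0+q\tau+u\sigma\partial_i\theta(x_q)+O(h/\lambda).$$

For large $\lambda$, the set $\theta(K_q\cap N)$ therefore contains $I+q\tau$, where $I=t_0+[c_1h/4,c_1h/2]$. By (6), $I$ is disjoint from $A_0$.

Apply Lemma 3 from time $0$ for $p$ steps, and from time $q$ for $p-q$ steps. All of $(A_0\cup I)+p\tau$ lies within $Cp\varepsilon$ of $A_p$, so

$$\operatorname{len}A_p\ge\operatorname{len}A_0+c_1h/4-Cmp\varepsilon.$$

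Since $h\ge e^{-Cm}$, a large $C_1$ gives (5). □

**Theorem 6 (Width against look-back time)** *For every oscillator, every cube $Q_0$ in its basin and every sufficiently small $\tau$, there is $C$ such that, for all $\Omega,m,n\ge1$ and every coupling,*

$$\mathbb P(\text{a certificate of width}\le m\text{ and length}\le n\text{ exists})\le Cn\,\Omega^d\exp\!\big(-\Omega e^{-Cm}\big).$$

**Proof** Let $\varepsilon=e^{-C_1m}$. The bound is trivial unless $\Omega\varepsilon$ is large. By (3) and a union bound, outside an event of probability $Cn\Omega^de^{-c\Omega\varepsilon^2}$ we have

$$|\Psi_j(x)-\varphi_\tau x|\le\varepsilon/2$$

for all $-n\le j<0$ and all states $x$ within $1/\Omega$ of $W$.

Every point of a box with lattice corners is within $1/\Omega$ of a state in that box. Any certificate, continued by the flow after time $0$, would thus be an $\varepsilon$-enclosure contradicting Lemma 5. □

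In particular, $m\le(\log\Omega)/(2C)$ boxes require a look-back time of at least $\exp(\Omega^{1/2}/2)$, with probability tending to one.

There is also a simpler limit that holds at any width. Start two SSA paths at time $-c\Omega$ at opposite phases of $\Gamma$. By (2) and (3), with high probability they stay in any fixed neighbourhood of $\Gamma$ until time $0$. By (1) and Dynkin's formula, over a time $t$ each phase advances by $t+O(t/\Omega)$ plus a martingale of variance $O(t/\Omega)$. For small $c$, the paths have not met with probability at least $1/2$. Coalescing a neighbourhood of $\Gamma$ therefore always takes expected look-back time at least of order $\Omega$.

## Proof of a matching upper bound for a class of oscillators

### Assumptions on the reaction network

We now take $\Omega$ large and assume:

(a) the network is an oscillator;

(b) its only reactions are births of species $i$ at rate $\Omega f_i(x)$ and deaths at rate $\Omega\mu_ix_i$, with $\mu_i>0$;

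(c) on the closed orthant, each $f_i$ is positive, monotone in each variable and $C^2$, and is bounded together with its first two derivatives;

(d) the only bounded orbit defined for all $t\in\mathbb R$ and not attracted to $\Gamma$ is a hyperbolic unstable equilibrium $x^*$.

### Dominating process and shifted marks

Put $b=2\max_i\sup f_i$. For each species, birth proposals arrive at rate $\Omega b$, with uniform marks $u\in[0,1)$. Death proposals form a Poisson process of intensity $\Omega\,dt\,du$ on $\mathbb R\times\mathbb R_+$. All these processes are independent.

A state $x$ using the *shift* $s\in[0,\frac12]$ accepts

$$\text{a birth if }s\le u<s+f_i(x)/b,\qquad\text{a death if }u<\mu_ix_i.$$

The acceptance rates do not depend on $s$. Any predictable choice of shifts therefore gives an exact SSA path.

The dominating process $D$ is stationary, accepts every birth, and follows the same death rule. It is a product of reversible immigration-death processes with Poisson marginals. A path below $D$ stays below it, whatever its shifts. In particular, the irreducible SSA has a stationary distribution $\pi$. Put $M_0=\sum_ib/\mu_i$ and $Q=[0,4M_0]^d$.

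A box $[L,U]$ with shift $s$ evolves by the cross-over rule. Its corners follow the rule above, except that $L$ uses the minimum of $f_i$ over the box and $U$ uses the maximum. A state in the box that uses the same shift cannot leave it. One box with shift $0$ is the scheme of [4].

### Partial ordering

The normal bundle of $\Gamma$ is trivial, so there are smooth coordinates $\chi=(\theta,w)$ near $\Gamma$, with $w\in\mathbb R^{d-1}$ vanishing on $\Gamma$. Write $\mathcal T_r=\{|w|\le r\}$. In these coordinates,

$$\varphi_T(\theta,w)=(\theta+T,\psi(\theta,w)).$$

On $\Gamma$ we have $\partial_\theta\psi=0$, and $\partial_w\psi\to0$ as $T\to\infty$. Fix $T$ large and then $r$ small, so that the coordinates are valid on $\mathcal T_{2r}$ and both derivatives have norm at most $1/4$ on $\mathcal T_r$. Then $\varphi_T\mathcal T_r\subset\mathcal T_{r/4}$.

Let $J=DF(x^*)$. We also require $T$ so large that $e^{JT}$ expands unstable vectors, and contracts stable vectors, by a factor of at least $9$. From now on $\varphi=\varphi_T$, and a *step* lasts time $T$.

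Lift the tube to its universal cover, so that $\theta$ is real-valued, and define

$$x\preceq y\iff|w(y)-w(x)|\le\theta(y)-\theta(x).$$

**Lemma 7 (Partial order)** *The relation $\preceq$ is a partial order. If $x\preceq y$ in the lift of $\mathcal T_r$, then $\varphi$ preserves their phase difference, and*

$$|w(\varphi y)-w(\varphi x)|\le\tfrac12\big(\theta(y)-\theta(x)\big).$$

**Proof** Reflexivity and antisymmetry are immediate, and transitivity is the triangle inequality. The rest follows from the form of $\varphi$ and the two derivative bounds. □

### Graded meshes

Choose one or two states as *centres*, and fix a small $\delta>0$. The *mesh* is the Whitney partition of the lattice into maximal dyadic cubes $B$, called *cells*, satisfying

$$\operatorname{diam}B\le\delta\operatorname{dist}(B,\text{centres}).$$

Single states always satisfy this condition. By maximality, for each $k\ge0$ only $O(1)$ cells have $2^k\le1+\Omega\operatorname{dist}(B,\text{centres})<2^{k+1}$. A bounded region thus meets $O(\log\Omega)$ cells.

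We write $B'$ for the box into which $B$ evolves in one step. In the next two lemmas, all starting points lie in a fixed bounded region.

**Lemma 8 (Nearby paths)** *Fix $q\ge2$. Let $X_t,Y_t$ start at $x,y$ with shifts differing by $s$, and put $h=|x-y|+s+1/\Omega$. Then*

$$\Big\|\sup_{t\le T}|X_t-\varphi_tx|\Big\|_q\le C\Omega^{-1/2},\qquad\Big\|\sup_{t\le T}|Y_t-X_t|\Big\|_q\le Ch,$$

$$\big\|(Y_T-\varphi y)-(X_T-\varphi x)\big\|_q\le C\sqrt{h/\Omega}.$$

*For a box, $\operatorname{diam}B'\le C\operatorname{diam}B+\zeta$ with $\|\zeta\|_q\le C\sqrt{\operatorname{diam}B/\Omega}$.*

**Proof** The martingale part of $X$ has jumps $1/\Omega$ and total jump rate at most $C\Omega(1+|X_t|)$. The Burkholder–Rosenthal and Gronwall inequalities give the first bound.

Proposals accepted by exactly one path occur at rate at most $C\Omega(|Y_t-X_t|+s)$. Their count is therefore dominated by a Yule process with $O(\Omega h)$ ancestors. At time $T$ this is a sum of $O(\Omega h)$ independent geometric variables, which gives the second bound. The same comparison for $L$ and $U$, with the sum centred at its mean, gives the assertion about boxes.

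By the second bound and Burkholder–Rosenthal, the supremum of the martingale part of $Y-X$ has norm at most $C\sqrt{h/\Omega}$. The drift of $E_t=(Y_t-\varphi_ty)-(X_t-\varphi_tx)$ is bounded by

$$C|E_t|+C|x-y|\big(|X_t-\varphi_tx|+|Y_t-\varphi_ty|\big).$$

The last term has norm at most $Ch\Omega^{-1/2}\le C\sqrt{h/\Omega}$. Gronwall's inequality gives the third bound. □

**Lemma 9 (One step of a mesh)** *Given $\eta>0$, let $\delta\le\eta$ be sufficiently small. Evolve a centre $X$ and a list of cells, each listed a bounded number of times. Suppose that the shift of $B$ differs from that of $X$ by $s_B$, and let $a_B\ge\operatorname{dist}(B,X)+1/\Omega$. Let $R\ge0$ be the least number such that*

$$|(z'-\varphi z)-(X_T-\varphi X)|\le\eta a_B+R \tag{7}$$

*for all listed $B$, $z\in B$ and $z'\in B'$. Then*

$$\|R\|_3\le\frac C\Omega\sum_B\Big(1+\frac{s_B}{a_B}\Big)^{3/2}(\Omega a_B)^{-1/2}. \tag{8}$$

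*The cells with $s_B=0$ contribute $O(1)$ to the sum.*

**Proof** The path from a corner of $B$, run with the shift of $B$, ends in $B'$. Compare $z'$ with this path, and this path with $X$. By Lemma 8, the left side of (7) is at most

$$C\delta a_B+\zeta_B,\qquad\zeta_B\ge0,\qquad\|\zeta_B\|_9\le C\sqrt{(a_B+s_B)/\Omega}.$$

Choose $\delta$ so that $C\delta\le\eta/2$. Then

$$R\le\sum_B(\zeta_B-\eta a_B/2)_+\le\sum_B\frac{\zeta_B^3}{(\eta a_B/2)^2},$$

which gives (8). The last assertion follows by summing over dyadic distances. □

Below, $\eta$ is a small fixed constant. Constants that multiply $\eta$ or $\delta$ do not depend on them.

### Proof

An *attempt* starts from $Q$ and maintains a list of boxes with shifts. After each step it replaces the list by one that covers the evolved boxes. It first moves the list into the tube, and then shrinks it to a point. It is abandoned if either stage fails.

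**Lemma 10 (Leaving the equilibrium)** *Using $O(\log\Omega)$ boxes and $O(\log\Omega)$ steps, an attempt can bring its entire list into $\mathcal T_r$ with probability at least $c$.*

**Proof** Use the mesh centred at a state $X^*$ nearest to $x^*$, with cells intersected with $Q$. Initially list all cells. After each step, list the cells that meet an evolved box, and abandon the attempt if a box has left $Q$. Run $2n$ steps, where $n=\lceil2\log\Omega\rceil$. All shifts are $0$, apart from one exception at step $n$ described below.

*Ordinary steps.* Any finally listed state can be traced back through states $z_0,\dots,z_{2n}$ of the successive lists. Apply Lemma 9 to all cells in $Q$, with $a_B=\operatorname{dist}(B,X^*)+1/\Omega$. With Lemma 8 and the bound on cell diameters, this gives at each ordinary step

$$|z_{j+1}-\varphi z_j|\le C\eta|z_j-x^*|+e_j,\qquad\|e_j\|_3\le C\Omega^{-1/2}. \tag{9}$$

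The variables $e_j$ are the same for all such sequences. They do not involve birth proposals with marks in $[\frac12,1)$. For a large constant $H$, Markov's inequality gives probability at least $3/4$ to the event

$$\mathcal E=\big\{e_j\le\min\big(H2^{|j-n|}\Omega^{-1/2},\ \Omega^{-1/4}\big)\text{ for all }j<2n\big\}.$$

The set $\varphi Q$ stays away from the upper faces of $Q$. For small $\eta$, no ordinary step leaves $Q$ on $\mathcal E$.

Write $z-x^*=z^u+z^s$ for the unstable and stable components. Put $g(z)=|z^u|-|z^s|$ and $g_j=g(z_j)$. If $z_j$ lies in a small fixed ball $\mathcal B$ around $x^*$, and $\eta$ is small, (9) gives

$$g_{j+1}\ge8|z_j^u|-\tfrac18|z_j^s|-Ce_j.$$

Consequently,

$$g_{j+1}\ge\tfrac14g_j-Ce_j,\qquad g_{j+1}\ge4g_j+|z_j-x^*|-Ce_j. \tag{10}$$

*Sequences that miss the tube.* Call a sequence *bad* if $z_{2n}\notin\mathcal T_r$. There is a constant $k$ such that, if all errors $|z_{j+1}-\varphi z_j|$ are sufficiently small, every bad sequence lies in $\mathcal B$ for $k\le j\le2n-k$.

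To see this, note that a sequence with small errors cannot leave $\mathcal T_r$, so a bad sequence never enters it. If the claim failed, we could let the errors tend to zero and $k$ to infinity, and centre each sequence at a time when it is outside $\mathcal B$. Compactness would give a complete orbit in $Q$, different from $x^*$ and not attracted to $\Gamma$. This contradicts (d).

For a bad sequence on $\mathcal E$, iterate the first inequality of (10) from $k$ to $n$. Iterate the second from $n+1$ to $2n-k$, and use that $g$ is bounded. This gives

$$g_n\ge-CH\Omega^{-1/2},\qquad g_{n+1}\le CH\Omega^{-1/2}. \tag{11}$$

If the sequence also takes an ordinary step at time $n$, then (10) and (11) give $|z_n-x^*|\le H_1\Omega^{-1/2}$ for a constant $H_1$.

*The exceptional step.* Let $B_0$ be the smallest box containing all cells that come within $H_1\Omega^{-1/2}$ of $x^*$. Its diameter is $O(\Omega^{-1/2})$. At step $n$, replace any listed cells of this kind by $B_0$, with shift $1/2$.

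Fix an unstable unit vector $v$. Let $\mathcal K$ be the event that $B_0'$ lies within $H_2\Omega^{-1/2}$ of $x^*+\kappa\Omega^{-1/2}v$, with constants $H_2,\kappa$ to be chosen. On $\mathcal E\cap\mathcal K$, the exceptional step also has a small error, so every bad sequence satisfies (11) and passes through $B_0$. But then

$$g_{n+1}\ge\big(\kappa-CH_2-C\delta(\kappa+H_2+1)\big)\Omega^{-1/2}.$$

For small $\delta$ and large $\kappa$, this contradicts (11). So there is no bad sequence on $\mathcal E\cap\mathcal K$.

*Probability of success.* Put $y=(\int_0^Te^{Jt}dt)^{-1}v$, which exists by hyperbolicity. Define a law $\widetilde{\mathbb P}$ as follows. During step $n$, multiply the intensity of births of species $i$ with marks in $[\frac12,1)$ by

$$1+\kappa\Omega^{-1/2}y_i/f_i(x^*).$$

The probability of $\mathcal E$ is unchanged. The rate equation for a path with shift $1/2$ now carries $X^*$ to $x^*+\kappa\Omega^{-1/2}v+O_\kappa(1/\Omega)$.

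For large $\Omega$, the rates are at most doubled. The first and last estimates of Lemma 8 therefore hold for the modified process, with constants independent of $\kappa$. Hence $\widetilde{\mathbb P}(\mathcal K)\ge3/4$ for some $H_2$ independent of $\kappa$, and $\widetilde{\mathbb P}(\mathcal E\cap\mathcal K)\ge1/2$.

The Poisson likelihood ratio has second moment

$$\exp\Big(\tfrac12bT\kappa^2\sum_i y_i^2/f_i(x^*)^2\Big),$$

which does not depend on $\Omega$. Cauchy–Schwarz gives $\mathbb P(\mathcal E\cap\mathcal K)\ge c$. □

**Lemma 11 (Shrinking the phase interval)** *Starting from a list in $\mathcal T_r$, an attempt can reach a single state with probability at least $c$, using $O(\log\Omega)$ boxes and $O(\Omega)$ steps.*

**Proof** We maintain two states $X\preceq Y$ in the lift of $\mathcal T_r$, and a list of distinct lifted cells of the mesh centred at their projections. Each listed cell $B$ contains a *witness* $z_B$ in the lift of $\mathcal T_r$ with $X\preceq z_B\preceq Y$. Put $\ell=\theta(Y)-\theta(X)$.

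Initially take $X,Y$ nearest to the points of $\Gamma$ with lifted phases $-2r$ and $P+2r$. Cover the given list by cells whose witnesses have phases in $[0,P)$. Then $\ell\le\ell_0:=P+5r$.

We continue while $A/\Omega\le\ell<2\ell_0$, where $A$ is a large constant. In this range each cell has boundedly many listed lifts, and all cells lie within $C\ell$ of $X$. The list thus has $O(\log(\Omega\ell))$ entries.

*One step.* Let $W_1$ be a compact neighbourhood, in the basin, of the forward orbit of $\mathcal T_r$. Put

$$s_0=\min_i\min_{W_1}f_i/b,\qquad s=\min(\Lambda\ell,s_0),$$

with $\Lambda\ge1$ to be chosen. Give shift $0$ to $X$ and to cells with $\theta(z_B)\le\theta(X)+\ell/2$. Give shift $s$ to $Y$ and to the other cells.

Apply Lemma 9 at $X$ with

$$a_B=|z_B-X|+\theta(z_B)-\theta(X)+1/\Omega,$$

and symmetrically at $Y$. Call the resulting numbers $R_X,R_Y$. Cells with the opposite shift have $a_B\ge\ell/2$. They contribute at most $C\Lambda^{3/2}(\Omega\ell)^{-1/2}\log(\Omega\ell)$ to the sum in (8). If $A$ is large in terms of $\Lambda$, then

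$$\|R_X\|_3+\|R_Y\|_3\le C/\Omega,\quad\text{with $C$ independent of }\Lambda. \tag{12}$$

Fix $r_1$ so that the $r_1$-neighbourhood of $\mathcal T_{r/4}$ lies in $\mathcal T_{r/2}$. Call the step *regular* if $X_t,Y_t$ stay within $\eta$ of their deterministic orbits and each $B'$ lies within $r_1$ of $\varphi z_B$. For small $\eta$, equations (3), (7) and (12) bound the probability of an irregular step by $C\Omega^{-3}$. After such a step, abandon the attempt and set the new length $\ell'$ to $2\ell_0$.

After a regular step, lift $B'$ next to $\varphi z_B$. For $z'\in B'$, put $u=X_T-\varphi X$ and $v=z'-\varphi z_B$. Since $D\chi$ is Lipschitz,

$$\chi(z')-\chi(X_T)=\chi(\varphi z_B)-\chi(\varphi X)+O\big(|v-u|+|u|\,|z_B-X|\big).$$

The error is $O(\eta a_B+R_X)$ by (7). Also $a_B\le C(\theta(z_B)-\theta(X))+1/\Omega$. For small $\eta$, the factor $1/2$ in Lemma 7 absorbs the part proportional to the phase difference, leaving

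$$\theta(z')-\theta(X_T)-|w(z')-w(X_T)|\ge-C(R_X+1/\Omega).$$

Move $X_T$ backwards in phase, at constant $w$, by a sufficiently large fixed multiple of $R_X+1/\Omega$, and round to the lattice. The resulting state $X'$ precedes every point of every evolved box. Define $Y'$ symmetrically.

Now list the lifted cells of the new mesh that meet an evolved box, and take their witnesses in these intersections. This restores the required properties.

*The change in length.* Stop $X_t,Y_t$ when either is more than $\eta$ from its deterministic orbit, or at time $T$. By (1) and Dynkin's formula, their phase difference changes by $M+O(1/\Omega)$, where $M$ is a bounded martingale increment.

Birth proposals with marks in $[0,s)$ are accepted by $X$ and rejected by $Y$. For each species they occur at rate $\Omega bs$, and $\nabla\theta$ is bounded away from zero. Hence $\mathbb EM^2\ge c_2s/\Omega$.

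A proposal accepted by only one path changes the phase difference by $O(1/\Omega)$. One accepted by both changes it by $O(|Y_t-X_t|/\Omega)$. Lemma 8 and Burkholder–Rosenthal therefore give $\|M\|_3\le C\sqrt{\Lambda\ell/\Omega}$.

Using (12) and the probability of an irregular step, we can write $\Delta=\ell'-\ell=M+\rho$ with $\|\rho\|_3\le C_2/\Omega$. The constants $c_2,C_2$ are independent of $\Lambda$. For large $A$ and $\Omega$, conditionally on the past,

$$\mathbb E\Delta\le\frac{C_2}\Omega,\qquad\mathbb E\Delta^2\ge\frac{c_2s}{4\Omega},\qquad\mathbb E|\Delta|^3\le C\Big(\frac{\Lambda\ell}\Omega\Big)^{3/2}. \tag{13}$$

*A supermartingale.* For a constant $\beta>0$, let

$$V(\ell)=\int_0^\ell u^{-1/2}e^{-\beta u}\,du,\qquad\text{so that}\qquad V''=-\Big(\frac1{2\ell}+\beta\Big)V'.$$

The second-order Taylor remainder is at most $C_\beta\ell^{-5/2}|\Delta|^3$. For $|\Delta|\le\ell/2$ this follows from the third derivative. For larger $|\Delta|$ it follows from $|V(\ell+\Delta)-V(\ell)|\le2|\Delta|^{1/2}$.

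Since $(1/(2\ell)+\beta)s\ge\min(\Lambda/2,\beta s_0)$, (13) yields

$$\mathbb EV(\ell')-V(\ell)\le\frac{V'(\ell)}\Omega\Big[C_2-\frac{c_2}8\min(\Lambda/2,\beta s_0)+C_{\Lambda,\beta}A^{-1/2}\Big].$$

Choose $\Lambda$ and $\beta$, and then $A$, so that the bracket is at most $-1$. Each step then lowers $V$ by at least $V'(2\ell_0)/\Omega$ in expectation.

By optional stopping, the expected number of steps is $O(\Omega)$. The probability of stopping at $\ell\ge2\ell_0$ is at most $V(\ell_0)/V(2\ell_0)<1$. By Markov's inequality, we reach $\ell<A/\Omega$ within $C\Omega$ steps with probability at least $c$.

*The last molecules.* Replace the list by its bounding box. Its total width $k=\Omega\sum_i(U_i-L_i)$ is bounded by a constant. Under the cross-over rule, $k$ falls by one at rate at least $k\min_i\mu_i$, and rises by one at rate at most $Ck$. It therefore reaches $0$ within one more step with probability at least $c$, and then stays there. □

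**Theorem 12 (Perfect sampling with logarithmically many boxes)** *Under assumptions (a)–(d), and for all large $\Omega$, Algorithm 13 returns an exact sample from $\pi$. It tracks at most $C\log\Omega$ boxes, has expected look-back time at most $C\Omega$, and makes $O(\Omega^2\log\Omega)$ box updates in expectation. The deterministic functions $\varphi,\theta,w$ are treated as known.*

**Proof** Divide time into blocks of equal length $\Theta=O(\Omega)$, long enough for Lemmas 10 and 11. Run one attempt in each block. Attempts are independent, and each ends in a single state with probability at least a constant $p_0>0$.

At each proposal, let a state use the shift of the first currently listed box that contains it. It uses shift $0$ if there is no such box or the attempt has been abandoned. This defines one coupling of all states. The shifts are predictable, so its paths are SSA paths. A path in the union of the boxes stays in that union.

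Call a block *successful* if $D\in Q$ at its start and its attempt ends in a single state. In such a block, all paths below $D$ coalesce.

Let $S=\sum_iD_i$ at the start of a block. Its conditional mean at the end is at most $S/4+M_0$. Starting from any block, consider

$$Z=(S+2M_0/p_0)\,\mathbf 1\{\text{no success so far}\}.$$

Suppose there has been no success. If $D\in Q$, the next value of $Z$ has mean at most $S/4+(1-p_0/2)\,2M_0/p_0$. Otherwise $S>4M_0$, and the mean is at most $S/2+2M_0/p_0$. Both are at most $(1-p_0/4)Z$. By stationarity, the number of blocks back to the latest success has a geometric tail, uniformly in $\Omega$.

Consider the path started from the empty state at time $-k\Theta$. It lies below $D$, so for all large $k$ its value at time $0$ is the output. Its law at time $0$ converges to $\pi$. Hence the output has law $\pi$.

The number of relevant proposals in a block has $L^2$ norm $O(\Omega^2)$, and each proposal updates $O(\log\Omega)$ boxes. The geometric tail and Cauchy–Schwarz give the stated cost. □

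### Algorithm

**Algorithm 13 (Graded-mesh DCFTP)** *Given a network satisfying (a)–(d):*

```
draw D at time 0 from its product Poisson distribution
repeat
  extend D backwards by one block and generate its marks
  run an attempt forwards through this block, starting from Q:
    move the list into the tube (Lemma 10)
    shrink the list to one state (Lemma 11)
until this block is successful
follow that state to time 0, reusing the marks and shifts of later blocks
return the state at time 0
```

As in [4], reversibility allows $D$ to be extended backwards. Given $D$, its birth marks are uniform on $[0,1)$, and its death marks are uniform below $\mu_iD_i(t-)$. Death proposals above that level form an independent Poisson process, which is generated when needed.

## Applications of the results

### One box: the DCFTP-SSA

Assume (a)–(c), and run the DCFTP-SSA with constant upper bounds on the birth rates. At a maximum of $\gamma_i$ we have $\mu_i\gamma_i=f_i(\gamma)$. So $\Gamma$ lies coordinatewise below the mean of the dominating process, and some cube $Q_0$ in the basin lies strictly below that mean.

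At each starting time, the box $[0,D]$ contains $Q_0$ except with probability $Ce^{-c\Omega}$. Apply Theorem 6 with $m=1$ and $1/\tau$ an integer. With probability at least $1-Ce^{-c\Omega}$, the algorithm looks back further than $e^{c\Omega}$.

### Generalized repressilator

Let $d\ge3$ be odd. Take $\mu_i=1$ and $f_i(x)=h(x_{i-1})$, with cyclic indices, where

$$h(x)=\frac{u(1+u^\alpha)}{1+x^\alpha},\qquad u=\Big(\frac{\alpha-1}{\alpha+1}\Big)^{1/\alpha}.$$

**Proposition 14 (Repressilator)** *Assumptions (a)–(d) hold for all $\alpha>\alpha_d:=1+2\sec(\pi/d)$ sufficiently close to $\alpha_d$.*

**Proof** Assumptions (b) and (c) are immediate. The point $u$ is both the fixed point and the inflection point of $h$. With $y_i=x_i-u$ and $G(y)=u-h(u+y)$, the rate equation is

$$\dot y_i=-G(y_{i-1})-y_i.$$

The derivative $G'$ has its strict maximum $(\alpha-1)/2$ at $0$, where $G''(0)=0$ and $G'''(0)<0$.

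Let $E=\sum_i\int_0^{y_i}G$, and write $G_i=G(y_i)$. At $\alpha=\alpha_d$ and for $y\ne0$,

$$\dot E=-\sum_iG_iG_{i-1}-\sum_iG_iy_i<-\sum_iG_iG_{i-1}-\cos(\pi/d)\sum_iG_i^2\le0.$$

The last inequality holds because the symmetric part of the cyclic shift has least eigenvalue $-\cos(\pi/d)$. All bounded complete orbits lie in $[0,h(0)]^d$. By continuity, they lie in any prescribed neighbourhood of the equilibrium when $\alpha$ is close to $\alpha_d$.

The eigenvalues at the equilibrium are $-1-G'(0)\omega$, with $\omega^d=1$. At $\alpha_d$, one conjugate pair crosses the imaginary axis transversally, and the others have negative real part. There are no quadratic terms. Projecting the cubic term on the critical Fourier mode shows that the first Lyapunov coefficient is a positive multiple of $G'''(0)\cos(\pi/d)<0$.

The Hopf bifurcation is therefore supercritical. By the Hopf theorem and centre manifold reduction [17], for $\alpha$ slightly above $\alpha_d$ the only complete orbits in a fixed neighbourhood are the hyperbolic unstable equilibrium, one hyperbolic stable cycle, and orbits from the former to the latter. This gives (a) and (d). □

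For these networks, the DCFTP-SSA needs look-back time at least $e^{c\Omega}$, while Algorithm 13 needs $O(\Omega)$.

## Discussion

Theorem 6 locates the obstacle in the verification of coalescence. With a bounded number of boxes, no choice of coupling or bounding rule avoids exponential time. The theorem also covers bimolecular oscillators, so any extension of the one-box method to such reactions, a question raised in [4], faces the same limit. It applies to the mRNA-protein repressilator of [4] whenever that model has a hyperbolic stable cycle.

Theorem 12 is narrower. It requires bounded birth rates, which excludes translation at a rate proportional to mRNA, and it requires the global condition (d). Within this class, its number of updates is within a factor $O(\log\Omega)$ of that of one SSA run long enough to forget its initial phase. The functions $\varphi,\theta,w$ serve only to place the mesh, choose shifts and decide when to abandon an attempt. Errors in evaluating them can affect efficiency, but each new list still covers the evolved boxes.

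Both results concern a fixed network at large volume. We have not estimated the constants or implemented the sampler, and the results do not conflict with moderate running times at low copy numbers. The lower bound restricts the number of axis-parallel boxes. It does not apply to other representations of sets, nor does it show that the logarithmic factor in total work is necessary.

## Conclusion

For oscillators satisfying (a)–(d), fewer than $c\log\Omega$ boxes force a look-back time that is exponential in a power of the volume, under every coupling. With $C\log\Omega$ boxes, the dominating process and cross-over rule of the DCFTP-SSA achieve the optimal linear order.
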